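# Splitting the Step: A Short Proof of Global Convergence for FeedSign and Its Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

*FeedSign* (Cai, Chen and Zhu, 2025) fine-tunes a shared model while each client sends one bit per step. Its main theorem gives dimension-free exponential convergence to an error floor for *FedSGD*, *ZO-FedSGD* and *FeedSign*. We derive all three rates from one short lemma. Each update splits into a part that carries the data and a remainder that is pure Gaussian noise. Smoothness controls the first part, and the second feels only the trace of the Hessian. The proof needs no fourth-moment tensor, tail estimate or functional inequality. It also closes a gap in the original argument, which applies a local Hessian bound to unbounded Gaussian steps. We keep the published contraction factors and error floors, and we justify each correction made to the statement.

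## 1. Introduction

Federated fine-tuning adapts a large model to data that stays on client devices, where bandwidth and memory are scarce. Zeroth-order (ZO) optimization saves both, because a client can describe its update by a random seed and one directional derivative. *FeedSign* retains only the sign of that derivative, and the parameter server (PS) takes a majority vote.

Theorem 3.11 of Cai et al. (2025) compares this method with its first-order and ZO baselines. The proof uses a separate descent bound for each method. The ZO bound is imported from Malladi et al. (2023), where it rests on the fourth-moment tensor of the uniform distribution on a sphere.

However, the algorithms draw Gaussian directions. A Gaussian step can leave the ball on which the low-rank assumption bounds the Hessian, so the Taylor bound used in the proof is unavailable. Existing treatments of this difficulty need tail estimates or Gaussian functional inequalities. We avoid it by never expanding the loss along the noisy part of the step. This note makes three contributions.

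1. We prove **one descent lemma** for all three methods. It uses the low-rank assumption only at the center of each ball.
2. We deduce the convergence theorem from three facts about a scalar $\xi\sim\mathcal N(0,1)$: $\mathbb E|\xi|=\sqrt{2/\pi}$, $\mathbb E\xi^2=1$ and $\operatorname{Var}(\xi^2)=2$. **Appendix A is the entire proof.**
3. We identify what must change in the published statement.
   - (a) The prefactor $A$ in the step count must be $1/A$.
   - (b) The published low-rank factor $\zeta$ is false for a single client. We obtain it, and a smaller factor, for $K\ge2$ clients and $d\ge10$ parameters. Section 4 treats the other cases.
   - (c) The learning-rate condition in the original *FeedSign* proof is met only by constant losses. We use an averaged condition instead.

## 2. Related Works

### 2.1. ZO Optimization for Federated Learning

Ling et al. (2024) and Li et al. (2024) carry the effective-rank analysis of Malladi et al. (2023) to federated learning. The former already obtain rates that improve with the number of clients. Cai et al. (2026) study wireless versions of the projection and sign methods, with a separate analysis for each.

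### 2.2. Dimension-free Descent Bounds

For Gaussian directions, Malladi et al. (2023, Appendix G.2) enlarge the ball in their assumption and control the probability of a long step.

The closest work to our lemma is that of Akiyama (2026), who shows that a pointwise bound on the trace norm of the Hessian suffices for the two-point Gaussian method. That proof combines the Gaussian Poincaré inequality, an integrated Bochner identity and a symmetrization, which also separates one Gaussian coordinate from the rest. It covers finite perturbation scales and noisy function values, which we do not treat. Our argument needs only an upper bound on the Hessian and also covers majority votes. Its analytic step is the classical mean-value calculation for the Laplacian (Evans, 2010, §2.2).

### 2.3. Signs, Votes, and Biased Gradients

The passage from a descent bound to a linear rate is standard (Karimi et al., 2016; Bottou et al., 2018), including for biased updates (Demidovich et al., 2023). Majority voting on signs appears in Bernstein et al. (2018). The half-normal mean measures the progress of random search in Bergou et al. (2020). Our treatment of the linear terms and the final recursion follows Cai et al. (2025). What changes is the treatment of curvature.

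## 3. From Three Descent Lemmas to One

### 3.1. The Three Update Rules

Let $\mathcal L=\frac1K\sum_{k=1}^K\mathcal L_k$ be a $C^2$ loss on $\mathbb R^d$, and fix $w_0$. At step $t$, client $k$ draws a batch with gradient $v_k=\nabla\mathcal L_k(w_t,\mathcal B_k)$. As in the original analysis, the perturbation scale tends to zero, so the projection measured along a direction $z$ is $v_k^\top z$.

**Definition 3.1** (Update Rules). Each method sets $w_{t+1}=w_t-\eta u$ with $\eta>0$, where

$$
\begin{aligned}
(\textbf{FedSGD})\quad &u=\bar v:=\frac1K\sum_{k=1}^K v_k;\\
(\textbf{ZO-FedSGD})\quad &u=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^n (v_k^\top z_{ki})\,z_{ki};\\
(\textbf{FeedSign})\quad &u=sz.
\end{aligned}
$$

The directions $z$ and $z_{ki}$ are fresh $\mathcal N(0,I_d)$ vectors, independent of each other and of all other randomness. Thus each *ZO-FedSGD* client uses its own seeds, as in Algorithm 1 of Cai et al. (2025). The bit $s\in\{\pm1\}$ is the majority of the reported signs of $v_k^\top z$. A Byzantine client reverses its sign, and fair coins resolve zeros and ties.

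### 3.2. Convergence Analysis

The following are Assumptions 3.4–3.8 of Cai et al. (2025), imposed at every model $w$.

**Assumption 3.2** ($L$-smooth). For all $h$,
$$\mathcal L(w+h)\le\mathcal L(w)+\nabla\mathcal L(w)^\top h+\tfrac L2\|h\|^2.$$

**Assumption 3.3** (Local $r$-Effective Rank). There is a matrix $0\preceq H(w)\preceq LI_d$ with $\operatorname{tr}H(w)\le r\|H(w)\|_{\rm op}$ such that $\nabla^2\mathcal L(w')\preceq H(w)$ whenever $\|w'-w\|\le\eta dG(w)$. Here $G(w)$ is the largest norm of a per-sample gradient.

As usual for effective rank, $H$ is positive semidefinite and $r\ge1$. Our proof uses only $\nabla^2\mathcal L(w)\preceq H(w)$, $H(w)\succeq0$ and $\operatorname{tr}H(w)\le Lr$.

**Assumption 3.4** (Unbiased Batches, Bounded Heterogeneity). With $\mathbb V(w)$ denoting the gradient variance,
$$
\mathbb Ev_k=\nabla\mathcal L_k(w),\qquad
\mathbb E\|v_k\|^2\le c_g\|\nabla\mathcal L_k(w)\|^2+\frac{\sigma_g^2}{KB}\mathbb V(w),
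$$
$$
\frac1K\sum_k\|\nabla\mathcal L_k(w)-\nabla\mathcal L(w)\|^2\le c_h\|\nabla\mathcal L(w)\|^2+\sigma_h^2 .
$$

Here $B$ is the batch size. We apply these bounds to batch gradients, as the original proof does.

**Assumption 3.5** (Polyak–Łojasiewicz Inequality). The loss has a minimum $\mathcal L^*$, and for some $\delta,\alpha>0$ the gap $\Delta=\mathcal L-\mathcal L^*$ satisfies
$$\|\nabla\mathcal L(w)\|^2\ge2\delta\Delta(w),\qquad \mathbb V(w)\le2\alpha\Delta(w).$$

**Assumption 3.6** (Sign-Reversing Probability). Given $w_t$ and $z$, the probability that $s\,z^\top\nabla\mathcal L(w_t)<0$ is at most $p_t$.

This is how $p_t$ enters the original proof. For independent votes, it suffices that each client obey the same bound (Appendix B.4).

One lemma bounds the descent of all three methods.

**Lemma 3.7** (Split-step Descent Lemma). *Let Assumptions 3.2 and 3.3 hold, fix $w$, and let $u=a+b$. Suppose that $a$ and $\tau\ge0$ are measurable with respect to a $\sigma$-field $\mathcal F$, with $\mathbb E[\|a\|^2+\tau]<\infty$. Suppose that, given $\mathcal F$, the vector $b$ is centered Gaussian with covariance at most $\tau I_d$. Then*
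$$
\mathbb E\mathcal L(w-\eta u)\le\mathcal L(w)-\eta\nabla\mathcal L(w)^\top\mathbb Eu+\frac{L\eta^2}2\,\mathbb E\big[\|a\|^2+r\tau\big].\tag{1}
$$

*Remark 3.8.* A client observes its direction only through the component along its batch gradient. Conditioning on what the clients observe therefore leaves the other components Gaussian. These make up $b$, and they cost $r$ rather than $d$.

**Theorem 3.9** (Global Convergence). *Let Assumptions 3.2–3.6 hold, let $\zeta$ be any number with $\zeta\ge1+\frac{r+2}{nK}$, and set*

$$
\begin{aligned}
(\textbf{FedSGD})\quad &A=2\delta\eta-L\delta\eta^2c_g(1+c_h)-\frac{L\alpha\sigma_g^2\eta^2}{KB}, &&C=\frac{Lc_g\sigma_h^2\eta^2}2;\\
(\textbf{ZO-FedSGD})\quad &A=2\delta\eta-L\zeta\delta\eta^2c_g(1+c_h)-\frac{L\zeta\alpha\sigma_g^2\eta^2}{KB}, &&C=\frac{L\zeta c_g\sigma_h^2\eta^2}2;\\
(\textbf{FeedSign})\quad &A=2\sqrt{\frac2\pi}\,\delta\eta^2\big(1-2\max_tp_t\big), &&C=\frac{Lr\eta^2}2.
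\end{aligned}
$$

*Suppose $0<A<1$. For FeedSign, put $\theta=1+K/r$ and let the learning rate satisfy*
$$
\theta A\le1,\qquad \theta\eta\,\mathbb E\|\nabla\mathcal L(w_j)\|^2\le\mathbb E\|\nabla\mathcal L(w_j)\|\quad(0\le j<t).\tag{2}
$$
*Then, with $\tilde C=C/A$,*
$$
\mathbb E\mathcal L(w_t)-\mathcal L^*-\tilde C\le(1-A)^t\big(\mathcal L(w_0)-\mathcal L^*-\tilde C\big)_+ .\tag{3}
$$
*In particular, a run that starts above the error floor has $\mathbb E\mathcal L(w_t)\le\mathcal L^*+\tilde C+\epsilon$ once*
$$
t\ge\frac1A\log\frac{\mathcal L(w_0)-\mathcal L^*-\tilde C}{\epsilon}.
$$

*Remark 3.10.* **The Published Low-rank Factor.** Cai et al. (2025) use
$$\zeta_0=1+\frac{dr+d-2}{n(d+2)}.$$
The inequality $\zeta_0\ge1+\frac{r+2}{2n}$ is equivalent to $r(d-2)\ge8$. Hence $\zeta_0$ is admissible whenever $K\ge2$ and $d\ge10$.

## 4. Discussions

This section compares Theorem 3.9 with the published statement. None of it is needed to prove the theorem. The details are in Appendix B.

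**Two Necessary Corrections.** The published step count has the prefactor $A$, which fails for gradient descent on a quadratic. The same quadratic shows that the *ZO-FedSGD* claim fails whenever $1\le\zeta<1+\frac{r+1}{nK}$. This includes $\zeta_0$ when $K=1$. Our threshold for $\zeta$ is therefore within $1/(nK)$ of the best possible.

**The Learning Rate of FeedSign.** The published theorem leaves its side conditions to the proof, which requires $\eta\|\nabla\mathcal L(w_t)\|\le1$ along the run. Condition (2) is an averaged version with an extra factor $\theta$. The factor costs no nontrivial case of the published result.

**Proposition 4.1.** *Under Assumption 3.5, if the FeedSign iterate $w_1$ satisfies $\eta\|\nabla\mathcal L(w_1)\|\le1$ almost surely, then $\mathcal L$ is constant.*

For a constant loss, (3) is immediate. In contrast, (2) holds on a nonconstant quadratic for far more than $1/A$ steps (Appendix B.2).

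**A Hessian Bound along the Whole Step.** The original proof tacitly takes $\nabla^2\mathcal L\preceq H(w_t)$ on the entire segment from $w_t$ to $w_{t+1}$. If this is granted, a classical moment calculation removes the remaining slack.

**Proposition 4.2.** *Under this segment condition, Theorem 3.9 holds with $\theta=1$ and every $\zeta\ge1+\frac{r+1}{nK}$. If ZO-FedSGD instead draws its directions uniformly from the sphere of radius $\sqrt d$, the segment condition is automatic and $\zeta_0$ is admissible for all $K$ and $d$.*

Under the conditions of the original proof, this decides for every $K$ and $d$ whether $\zeta_0$ is valid. Without the segment condition, we do not decide the Gaussian cases with $\frac{r+1}{nK}\le\zeta_0-1<\frac{r+2}{nK}$, all of which have $d\le9$.

## 5. Conclusion

The three convergence rates follow from one inequality. The part of a step that the clients observe is paid for by smoothness. The part that they do not observe is Gaussian noise, and it is paid for by the trace of the Hessian, however far the step travels.

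## Impact Statement

This note concerns the analysis of existing algorithms and introduces no new system or data.

## A. Proofs

### A.1. Proof of Lemma 3.7

Condition on $\mathcal F$. Let $\Sigma\preceq\tau I_d$ be the covariance of $b$, and put $f(y)=\mathcal L(w-\eta a-\eta\Sigma^{1/2}y)$. With $\nabla^2\mathcal L$ and $H$ evaluated at the same point, the Laplacian of $f$ satisfies
$$
\operatorname{tr}\nabla^2f=\eta^2\operatorname{tr}(\Sigma\nabla^2\mathcal L)\le\eta^2\operatorname{tr}(\Sigma H)\le\eta^2\tau Lr=:c .
$$

Let $m(R)$ be the mean of $f$ on the sphere $\|y\|=R$. By the divergence theorem, $m'(R)$ is $R/d$ times the mean of the Laplacian over the enclosed ball. Hence $m(R)\le f(0)+cR^2/(2d)$.

A standard Gaussian $y$ is rotation invariant and has $\mathbb E\|y\|^2=d$, so
$$
\mathbb E[\mathcal L(w-\eta u)\mid\mathcal F]=\mathbb E_y\,m(\|y\|)\le\mathcal L(w-\eta a)+\tfrac12L\eta^2r\tau .
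$$
Apply Assumption 3.2 to $\mathcal L(w-\eta a)$ and take expectations, using $\mathbb Ea=\mathbb Eu$. ∎

### A.2. Proof of Theorem 3.9

Write $g=\nabla\mathcal L(w_t)$ and $D_t=\mathbb E\Delta(w_t)$, and let $\mathbb E_t$ denote expectation given $w_t$.

**FedSGD and ZO-FedSGD.** Fix $w_t$ and the batches, and put $M=\frac1K\sum_k\|v_k\|^2\ge\|\bar v\|^2$. We claim that each update has a splitting with
$$
\mathbb Eu=\bar v,\qquad\mathbb E\big[\|a\|^2+r\tau\big]\le\zeta M,\tag{4}
$$
where $\zeta=1$ for *FedSGD*. For that method, take $a=\bar v$, $b=0$ and $\tau=0$.

For *ZO-FedSGD*, let $N=nK$ and write $v_k=\|v_k\|e_k$ with $e_k$ a unit vector. Decompose $z_{ki}=\xi_{ki}e_k+z_{ki}^\perp$ orthogonally. The scalars $\xi_{ki}$ are independent standard Gaussians, independent of all the $z_{ki}^\perp$. Let them generate $\mathcal F$, and take
$$
a=\frac1N\sum_{k,i}\xi_{ki}^2v_k,\qquad
b=\frac1N\sum_{k,i}\xi_{ki}\|v_k\|z_{ki}^\perp,\qquad
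\tau=\frac1{N^2}\sum_{k,i}\xi_{ki}^2\|v_k\|^2 .
$$
Then $\mathbb Ea=\bar v$, $\mathbb E\|a\|^2=\|\bar v\|^2+2M/N$ and $\mathbb E\tau=M/N$. This proves (4).

Now average over the batches. The client gradients have mean $g$, so Assumptions 3.4 and 3.5 give $\mathbb E_t\bar v=g$ and
$$
\mathbb E_tM\le c_g(1+c_h)\|g\|^2+c_g\sigma_h^2+\frac{2\alpha\sigma_g^2}{KB}\Delta(w_t).
$$
By (1) and (4),
$$
\mathbb E_t\Delta(w_{t+1})\le\Big(1+\frac{L\zeta\alpha\sigma_g^2\eta^2}{KB}\Big)\Delta(w_t)-\Big(\eta-\frac{L\zeta\eta^2c_g(1+c_h)}2\Big)\|g\|^2+C .
$$
The second bracket is positive because $A>0$. Substituting $\|g\|^2\ge2\delta\Delta(w_t)$ gives $D_{t+1}\le(1-A)D_t+C$.

**FeedSign.** Fix $w_t$, and let $P$ be the orthogonal projection onto the span of $v_1,\dots,v_K$. The vote depends on $z$ only through $Pz$. Let $\mathcal F$ be generated by $Pz$, the batches, the set of Byzantine clients and the coins. Then $s$ is $\mathcal F$-measurable, and Lemma 3.7 applies with
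$$
a=sPz,\qquad b=s(I_d-P)z,\qquad\tau=1,\qquad \mathbb E_t\|a\|^2\le K .
$$
Put $\kappa=\sqrt{2/\pi}\,(1-2\max_tp_t)$, which is positive because $A>0$. Assumption 3.6 gives
$$
g^\top\mathbb E_tu\ge(1-2p_t)\,\mathbb E_t|g^\top z|\ge\kappa\|g\| .
$$
Since $\frac12L\eta^2(K+r)=\theta C$, applying (1), then (2), then Assumption 3.5 yields
$$
D_{t+1}\le D_t-\eta\kappa\,\mathbb E\|g\|+\theta C\le D_t-\theta\eta^2\kappa\,\mathbb E\|g\|^2+\theta C\le(1-\theta A)D_t+\theta C .
$$

**The recursion.** With $\theta=1$ for the two baselines, all three methods satisfy
$$D_{t+1}-\tilde C\le(1-\theta A)(D_t-\tilde C),\qquad 0\le1-\theta A\le1-A.$$
Iterating gives (3), and $1-A\le e^{-A}$ gives the step count. ∎

## B. Expanded Discussions

### B.1. Proof of Proposition 4.2 and the Two Counterexamples

Under the segment condition, Taylor's theorem gives (1) with its last term replaced by $\frac{\eta^2}2\mathbb E\,u^\top Hu$, where $H=H(w_t)$. It suffices to bound this term and repeat Appendix A.2.

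For *FeedSign*, $u^\top Hu=z^\top Hz$ has mean $\operatorname{tr}H\le Lr$, which gives $\theta=1$.

For *ZO-FedSGD*, the vector $z_1z$ has uncorrelated coordinates with variances $2,1,\dots,1$. By rotation, $(v^\top z)z$ has covariance $\|v\|^2I_d+vv^\top$. Given the batches,
$$
\mathbb E\,u^\top Hu=\bar v^\top H\bar v+\frac1{NK}\sum_k\big(\|v_k\|^2\operatorname{tr}H+v_k^\top Hv_k\big)\le L\Big(1+\frac{r+1}N\Big)M.\tag{5}
$$

A standard Gaussian vector is a spherical direction times an independent radius $R$ with $\mathbb ER^2=1$ and $\mathbb ER^4=1/\rho$, where $\rho=d/(d+2)$. On the sphere, the covariance is therefore $\rho\|v\|^2I_d+(2\rho-1)vv^\top$. For $d=1$ it vanishes. For $d\ge2$ it replaces $r+1$ in (5) by
$$\rho r+2\rho-1=\frac{dr+d-2}{d+2},$$
the constant of Malladi et al. (2023). Also $\|u\|\le dG(w_t)$, so the step stays in the ball of Assumption 3.3. ∎

**Counterexamples.** Let every client have the loss $\frac12\|\Pi w\|^2$ and exact gradients, where $\Pi$ is an orthogonal projection of rank $r$ and $\Pi w_0\ne0$. The assumptions hold with $H=\Pi$, $L=\delta=c_g=\sigma_h=1$ and $c_h=\sigma_g=0$.

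*FedSGD* has $D_t=(1-\eta)^{2t}D_0$. Take $\epsilon=D_0/2$ and let $\eta\to0$. Then $A$ and $\tilde C$ tend to zero, so the published step count rounds up to one step. But $D_1\to D_0>\epsilon$.

For *ZO-FedSGD*, (5) is an equality. Thus $D_t=(1-2\eta+\zeta_*\eta^2)^tD_0$, where $\zeta_*=1+(r+1)/N$. If $1\le\zeta<\zeta_*$, take $\eta$ slightly below $2/\zeta$. Then $A=2\eta-\zeta\eta^2$ lies in $(0,1)$, yet $D_t\to\infty$.

### B.2. An Instance of Condition (2)

Take $d=K=r=1$, $\mathcal L(w)=w^2/2$, $w_0=1$ and exact votes. Then $|w_{t+1}|=\big||w_t|-\eta|z_t|\big|$. For $\eta\le1$, this gives $\mathbb E|w_t|\ge c\eta$ with an absolute constant $c>0$. It also gives $|w_t|\le\max(1,\eta\max_{j<t}|z_j|)$, so
$$
\mathbb Ew_t^2\le\mathbb E|w_t|+t\eta^2\,\mathbb E\big[z^2\mathbf 1_{\{|z|>1/\eta\}}\big].
$$
For small $\eta$ and $t\le\eta^{-3}$, the last term is at most $c\eta$. Hence $\mathbb Ew_t^2\le2\mathbb E|w_t|$, and (2) holds over this horizon, whereas $1/A$ is of order $\eta^{-2}$.

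### B.3. Proof of Proposition 4.1

We use the following fact twice.

> (∗) If $\Delta<\delta R^2/2$ on the sphere of radius $R$ about $x$, then $\Delta(x)=0$.

To prove it, maximize $\varphi(y)=\Delta(y)-\frac\delta2\|y-x\|^2$ over the closed ball. Since $\varphi(x)\ge0$ and $\varphi<0$ on the boundary, a maximizer $y$ is interior, and $\nabla\mathcal L(y)=\delta(y-x)$. Assumption 3.5 then gives $\varphi(y)\le0$, so $\Delta(x)=\varphi(x)\le0$.

The hypothesis and Assumption 3.5 give $\Delta(w_1)\le1/(2\delta\eta^2)$ almost surely. Fix all randomness other than $z$ so that this holds for almost every $z$. The vote is constant on some nonempty open cone of directions. By continuity, $\Delta$ is bounded on an open cone with apex $w_0$. This cone contains arbitrarily large balls, so by (∗) the zero set of $\Delta$ has nonempty interior $O$.

At a point $x$ in the closure of $O$, the function $\Delta$ and its first two derivatives vanish. Thus $\Delta=o(R^2)$ on the ball of radius $2R$ about $x$. For small $R$, (∗) gives $\Delta=0$ on the ball of radius $R$, so $x\in O$. Hence $O$ is open and closed, and $O=\mathbb R^d$. ∎

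The last step is also a consequence of the manifold structure of the minimizer set proved by Rebjock and Boumal (2024).

### B.4. From Client Errors to Vote Errors

This is the classical jury argument of Condorcet. Suppose that, given $w_t$ and $z$, the reports are independent and each is wrong with probability at most $p\le1/2$. By monotonicity, we may take every error probability equal to $p$.

For odd $K$, pair each pattern that has a wrong majority with its complement. The ratio of their probabilities is $(p/(1-p))^j\le p/(1-p)$, where $j\ge1$ is the margin. The vote is therefore wrong with probability at most $p$.

For even $K$, breaking ties fairly has the same law as discarding a random report, which reduces the claim to the odd case.
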